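# Separating Returns from Marginal Gains in Submodular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In submodular reinforcement learning (SubRL), a trajectory is scored by a monotone submodular function of the states it visits. A learner may observe the marginal gain of every step, or only their sum, the return. With additive rewards in a tabular MDP, this difference costs only polynomial factors in the number of episodes. We show that with submodular rewards it changes the attainable approximation ratio exponentially. Let $H$ be the horizon and $n$ the number of time-indexed states. From returns, $n^k$ episodes cannot guarantee a ratio better than $H^{2^{-O(k)}}$, even with known deterministic dynamics, exact observations and unlimited computation. From marginal gains, polynomially many episodes achieve ratio $O(\log(n/\varepsilon))$ up to additive error $\varepsilon$, for returns in $[0,1]$ and arbitrary unknown stochastic dynamics. This learner is not computationally efficient. For known deterministic dynamics and exact returns, we match the lower bound: the best ratio with $n^k$ episodes is $H^{2^{-\Theta(k)}}$ for large fixed $k$, and a logarithmic ratio takes $n^{\Theta(\log\log H)}$ episodes in the worst case.

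## 1 Introduction

Coverage, exploration and experiment design all reward an agent less for a state when it has already seen similar ones. Prajapat et al. (2024) formalized such tasks as SubRL. They proved nearly logarithmic hardness of approximation and proposed SubPO, a policy gradient method that credits each step with its marginal gain. Later work obtained logarithmic ratios for *planning*, where the dynamics are known and the reward can be evaluated on any set (Rohwedder and Zenklusen, 2026; Belgi and Nutov, 2026).

A learning agent sees rewards only along the trajectories it plays. Does this suffice, and does it matter whether it sees the individual marginal gains? In SubPO they serve to reduce variance: an estimator built from returns has the same mean. This suggests that returns should do equally well given polynomially more episodes. We show that they do not.

**First,** we prove an unconditional lower bound. With any polynomial number of returns, the worst-case ratio is polynomial in the horizon (Section 3). **Second,** we deduce that ascent along the exact policy gradient, which is the mean of the SubPO estimator, fails on the same instances. This holds for every policy architecture with polynomially bounded scores and total step size. **Third,** we show that marginal gains give a logarithmic ratio, up to a small additive error, in polynomially many episodes in every finite submodular MDP with bounded returns (Section 4). **Lastly,** for known deterministic dynamics we give an algorithm that uses only exact returns and matches the lower bound up to constants in the exponents (Section 5).

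## 2 Feedback in Submodular RL: Preliminaries and Problem Statement

**Submodularity.** Write $A+e=A\cup\{e\}$ and $F(B\mid A)=F(A\cup B)-F(A)$. For distinct $e,e'\notin A$, the *mixed difference* is
$$\nabla_{e,e'}F(A)=F(A+e+e')-F(A+e)-F(A+e')+F(A).$$
A function is submodular if all mixed differences are nonpositive, and supermodular if all are nonnegative.

**Submodular MDP (SMDP).** There are $n$ states, divided into layers $\{s_0\},\mathcal S_1,\dots,\mathcal S_H$, and a finite action set $\mathcal A$. Transitions $P$ lead from each layer to the next. The reward $F$ is a monotone submodular function on sets of states, with $F(\emptyset)=F(\{s_0\})=0$. We identify a trajectory $\tau=(s_0,\dots,s_H)$ with its set of states.

**Policies.** Policies may be randomized and history-dependent. Let $J_F(\pi)=\mathbb E_\pi F(\tau)$ and $\mathrm{OPT}=\max_\pi J_F(\pi)$.

**Problem statement.** A learner who does not know $F$ plays episodes adaptively and then outputs a policy $\hat\pi$. It always sees the states it visits. Under *return feedback* it also sees $F(\tau)$. Under *marginal feedback* it sees $F(s_h\mid s_0,\dots,s_{h-1})$ for every $h$, as SubPO does. It achieves *ratio* $\alpha$ if $\mathbb E J_F(\hat\pi)\ge \mathrm{OPT}/\alpha$ for every $F$.

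## 3 Return Feedback: Theoretical Limits

Our main result is that a submodular reward can be exactly constant on almost all trajectories while hiding a polynomially better one.

**Theorem 1.** *Let $k\ge1$ be an integer, $L=2^{k+7}$ and $\delta=L^{-11}$. Let $H=L^d$ for an integer $d\ge35/\delta$. There are deterministic dynamics with at most $H^4$ states per layer and $H^2$ actions, and a distribution over monotone submodular rewards $F$, such that:*

1. *for every $F$ in the support, $2H^\delta\le\mathrm{OPT}\le H$;*
2. *for every fixed trajectory $\tau$, $\Pr_F[F(\tau)\ne1]\le H^{-k-2}$.*

*Consequently, every learner that uses at most $H^k$ episodes of return feedback has $\mathbb E J_F(\hat\pi)\le2$ on this distribution. It cannot achieve a ratio below $H^\delta$.*

Taking $d=L^{23}$ shows that even a ratio below $2^{\sqrt{\log_2H}}$ requires $n^{\Omega(\log\log H)}$ episodes.

The proof is in Appendix A. We first build a gadget in which every path has value exactly one. A step of a hidden path nevertheless has above-average marginal value whenever few other hidden states are present. Nesting the gadget multiplies this excess across levels. The resulting slack in the submodular inequalities lets us add a large bonus that appears only after many hidden choices have been guessed at once.

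The gradient of $J_F$ depends only on returns, so it is affected too.

**Corollary 1.** *For these dynamics, let $\pi_\theta$ be any differentiable policy family on a closed convex parameter set, with $\|\nabla_\theta\log\Pr_\theta(\tau)\|\le\Gamma$ for all $\theta,\tau$. Fix the family and the initial parameter independently of $F$. Run projected ascent along the exact gradient of $J_F$, with step sizes summing to at most $H^{k-1}/\Gamma^2$. With probability at least $1-1/H$ over $F$, every iterate has value at most $2$.*

The policies may have arbitrary memory. We make no claim about SubPO with finite batches, whose sampling noise depends on the marginal gains.

## 4 General Algorithm: Learning from Marginal Gains

With marginal feedback the obstruction disappears, for all dynamics.

**Theorem 2.** *Let $\varepsilon\in(0,1)$. There is a learner with marginal feedback that knows neither $P$ nor $F$, uses $\mathrm{poly}(n,|\mathcal A|,1/\varepsilon)$ episodes, and in every SMDP with returns in $[0,1]$ satisfies*
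$$\mathbb E J_F(\hat\pi)\ \ge\ \frac{\mathrm{OPT}-\varepsilon}{O(\log(n/\varepsilon))}.$$
*No bound on its computation is claimed.*

On the instances of Theorem 1, divide $F$ by $H$ and take $\varepsilon=1/H$. Marginal feedback then gives ratio $O(\log H)$ with a number of episodes bounded by one fixed polynomial in $H$, whatever the value of $k$.

**Approach.** By minimax duality we may assume a prior on $F$. Consider a policy that imitates a random optimal trajectory, but occasionally redraws the trajectory it is imitating. We schedule the redraws so that the policy's history retains only $O(\log(n/\varepsilon))$ information about that trajectory. Each piece of the history is affected by only logarithmically many redraws in expectation. Such a policy either earns a logarithmic fraction of the optimum or learns something about the optimal trajectory, and the latter can happen only polynomially often. The proof is in Appendix B.

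## 5 Matching Guarantees in Deterministic Settings

The dependence on $k$ in Theorem 1 has the correct form.

**Theorem 3.** *Suppose the dynamics are known and deterministic, and returns are exact. For every integer $k\ge1$, a randomized learner with return feedback achieves ratio $O(H^{2^{-k}}\log H)$ using $n^{O(k)}$ episodes and time. The implied constants are absolute.*

In this setting, Theorems 1 and 3 show that for large fixed $k$ the best ratio with $n^k$ episodes is $H^{2^{-\Theta(k)}}$. Taking $k\approx\log_2\log_2H$, they also show that ratio $O(\log H)$ takes $n^{\Theta(\log\log H)}$ episodes in the worst case.

The algorithm recursively reroutes a complete trajectory through intermediate states. Guessing states of the optimal trajectory would cost a factor $n$ at each of $\log H$ levels. We instead accept any state on a short detour from it. The logarithms of the guessing costs then telescope across levels. The proof is in Appendix C.

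## 6 Related Work

**Submodular planning.** Chekuri and Pál (2005) gave a quasi-polynomial logarithmic approximation for submodular orienteering. The recursion in Theorem 3 adapts theirs, with a random shift in the spirit of Arora (1998). For stochastic SMDPs, Rohwedder and Zenklusen (2026) obtain ratio $O(\log H)$ in quasi-polynomial time and $O(H^\epsilon)$ in polynomial time. Belgi and Nutov (2026) obtain a logarithmic ratio in polynomial time for deterministic orienteering. These algorithms evaluate $F$ on sets other than complete trajectories, and Theorem 1 shows that any polynomial-time logarithmic approximation in the oracle model must do so.

Belgi and Nutov use *history exchanges*, which they credit to Hajiaghayi and Yun. A history is replaced by another with the same endpoint, at the cost of the changed suffix. Appendix B uses the same kind of accounting. Our exchanges are chosen to control mutual information and to be realizable under stochastic transitions.

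**Outcome and process rewards.** Returns suffice for efficient tabular learning with additive rewards (Efroni et al., 2021). Total rewards also suffice for the factor $1-1/e$ in submodular bandits (Streeter and Golovin, 2008). For additive rewards, Chen et al. (2025) show that the two feedback models are nearly equivalent under bounded coverability, and separate them exponentially in a setting with function approximation. Our separation occurs in tabular MDPs of polynomial size and concerns the approximation ratio.

**Techniques.** Planting an optimum that queries cannot detect is standard in submodular lower bounds (e.g., Svitkina and Fleischer, 2011). Measuring information about an optimal decision follows Russo and Van Roy (2016), and combining this with minimax duality follows Bubeck et al. (2015).

## 7 Conclusion

With polynomially many episodes, marginal gains permit a logarithmic ratio in SubRL, while returns permit only a polynomial one in the worst case. Our hard rewards are purpose-built and the exponent $\delta$ is small. We leave open whether coverage functions show the same separation, whether Theorem 2 can be achieved in polynomial time, and whether Theorem 3 extends to stochastic dynamics.

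# Appendix

## A Lower Bound Proof

Put $c=L^{-10}$ and $K=k+4$, so that $L2^{-K}=8$.

### A.1 The gadget

A *pattern* is a string $z\in\{0,1\}^{\{0,\dots,L\}}$ with $z_0=z_L=1$. Let $|z|$ count its ones in positions $1,\dots,L-1$. On the ground set $U=[L]\times\{0,1\}^2$, define
$$I(z)=\{(i,z_{i-1},z_i):i\in[L]\},\qquad o_i=(i,1,1).$$

**Lemma 1.** *There is a monotone submodular $f:2^U\to[0,1]$ with $f(\emptyset)=0$ and $f(I(z))=1$ for every pattern $z$, such that whenever $e\notin A$ and $A+e\subseteq I(z)$:*

- (a) $f(e\mid A)\ge1/(2L)$;
- (b) *if $e$ is one of the $o_i$, then* $f(e\mid A)\ge(1-2c+cL2^{-|z|})/L$;
- (c) $\nabla_{e,e'}f(A)\le-L^{-12}$ *for every* $e'\notin A+e$.

*Proof.* **Step 1: a supermodular function on a line.** For $Y\subseteq\{1,\dots,m\}$, let $s$ count the adjacent pairs in $Y$ and $r$ its maximal runs. We claim that $\Theta(Y)=2^sr$ is supermodular.

Adding an element with $0$, $1$ or $2$ neighbours in $Y$ increases $\Theta$ by
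$$g_0=2^s,\qquad g_1=2^sr,\qquad g_2=2^s(3r-4),$$
respectively. An outside element with $a$ neighbours in $Y$ forces $r\ge a$, so the applicable gain is positive. Hence $g_0$ and $g_1=\Theta$ are nondecreasing in $Y$.

While an outside element has two neighbours in $Y$, adding another element changes $(s,r)$ to $(s,r+1)$, $(s+1,r)$ or $(s+2,r-1)$. The last case requires $r\ge3$. None of these changes decreases $g_2$. Finally, $g_0\le g_1$ when $r\ge1$, and $g_1\le g_2$ when $r\ge2$. So the gain of a fixed element is nondecreasing in $Y$, as claimed.

**Step 2: families of segments.** A *segment* is an interval $[u,v]$ with integers $0\le u<v\le L$. A family $\Sigma$ of segments is *proper* if their interiors are disjoint. For proper $\Sigma$, let $j$ count the points of $\{1,\dots,L-1\}$ that are endpoints of its members, and set
$$p(\Sigma)=2^{-j}\cdot\#\{\text{components of }[0,L]\setminus\textstyle\bigcup\Sigma\}.$$
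Set $p=0$ on improper families. There are at most $j+1$ components, so $0\le p\le1$.

Every proper family extends to a partition of $[0,L]$ into segments, say $m$ of them. On subfamilies of this partition, $p=2^{-(m-1)}\Theta(Y)$, where $Y$ indexes the missing segments. Complementation preserves supermodularity. Thus $\nabla_{e,e'}p(\Sigma)\ge0$ whenever $\Sigma+e+e'$ is proper.

Let $\operatorname{pen}(\Sigma)$ count the tuples in $\Sigma^4$ whose first two entries are distinct and have overlapping interiors. Its mixed difference counts such tuples from $\Sigma+e+e'$ that contain both $e$ and $e'$. This is always nonnegative, and it is at least $2$ if $\Sigma+e+e'$ is improper. Since $\nabla p\ge-2$, the function
$$Q(\Sigma)=p(\Sigma)+\operatorname{pen}(\Sigma)+\sum_{[u,v]\in\Sigma}(v-u)$$
is supermodular. It is nondecreasing because every segment has length at least one.

**Step 3: the function on $U$.** The *items* of a segment $[u,v]$ are the $v-u$ triples $(i,z_{i-1},z_i)$, $u<i\le v$, where $z_u=z_v=1$ and $z$ is zero in between. Let $\operatorname{seg}(A)$ be the family of segments all of whose items lie in $A$. Then
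$$\operatorname{seg}(A\cap B)=\operatorname{seg}A\cap\operatorname{seg}B,\qquad \operatorname{seg}(A\cup B)\supseteq\operatorname{seg}A\cup\operatorname{seg}B.$$
So $Q\circ\operatorname{seg}$ is supermodular, and
$$g(A)=1-Q(\operatorname{seg}A)+|A|-|A|^2/L^2$$
has all mixed differences at most $-2/L^2$. There are $L(L+1)/2$ segments, which gives $|g|\le L^8$.

The family $\operatorname{seg}I(z)$ is the partition of $[0,L]$ at the ones of $z$. Removing an element $o_i\in I(z)$ deletes one unit segment and leaves $j=|z|$. Therefore
$$g(\emptyset)=g(I(z))=0,\qquad g(I(z)\setminus\{o_i\})\le 2/L-2^{-|z|}.$$

Let $f_0(A)=|A|/L+c\,g(A)$. All its marginals are at least $1/L-2/L^2\ge1/(2L)$. Then $f=\min(f_0,1)$ is monotone submodular, and it agrees with $f_0$ on subsets of any $I(z)$. This gives (a). The last display and submodularity give (b).

For (c), if $f_0(A+e')\ge1$, the mixed difference is $-f(e\mid A)\le-1/(2L)$. Otherwise it is at most that of $f_0$, hence at most $-2c/L^2$. ∎

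### A.2 Nesting the gadget

Consider the following rooted tree of words over $U$. Its *internal nodes* are the words of length less than $d$ in the letters $o_1,\dots,o_L$. An internal node $b$ has children $be$ for $e\in U$. All other nodes are leaves. The $H$ leaves of length $d$ that use only the letters $o_i$ are *targets*.

A *subtree* is a prefix-closed set $A$ of nodes, possibly empty. Write $A_b=\{e:be\in A\}$. A node $u\notin A$ is *addable* if $A+u$ is a subtree.

A function on subtrees is submodular if its mixed differences are nonpositive for all pairs of addable nodes. Indeed, adding nodes one at a time then shows that marginals decrease under inclusion, and summing marginals gives the union–intersection inequality.

Let $\hat f$ be the multilinear extension of $f$. That is, $\hat f(x)=\mathbb E f(S)$, where $S$ contains each $e$ independently with probability $x_e$. Its first and mixed second derivatives are averages of marginals and mixed differences of $f$, over sets inside the support of $x$. For a subtree $A$ define
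$$x_u=\begin{cases}0&u\notin A,\\ 1&u\in A\text{ a leaf},\\ c+(1-c)\hat f\big((x_{ue})_{e\in U}\big)&u\in A\text{ internal},\end{cases}\qquad G(A)=x_{\rm root}.$$
The function $G$ is monotone. If all proper ancestors of $u$ lie in $A$, then $x_{\rm root}$ is affine in $x_u$. Its slope $\kappa_u$ is the product of the factors $(1-c)\partial_e\hat f$ along the path to $u$. This slope does not depend on $u$ being present, or on its descendants.

Let $u\ne v$ be addable, with lowest common ancestor $b$. Let $e,e'$ be the letters leading from $b$ towards them. Adding $u$ raises $x_{be}$ by some $\Delta\ge0$, and adding $v$ raises $x_{be'}$ by some $\Delta'\ge0$. By multilinearity,
$$\nabla_{u,v}G(A)=\kappa_b(1-c)\,\Delta\Delta'\,\partial_e\partial_{e'}\hat f\le0.$$
So $G$ is submodular. Moreover,
$$c\kappa_u\le G(A+u)-G(A)\le\kappa_b(1-c)\Delta,$$
and $\Delta'\ge c$ if $v$ is a child of $b$. Lemma 1(c) therefore gives
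$$-\nabla_{u,v}G(A)\ge L^{-32}\kappa_u\quad\text{if $v$ is a child of $b$ and $(A+u)_b\subseteq I(z)$ for some $z$.}\tag{1}$$

### A.3 Planting the bonus

Call a target $\ell\in A$ *cheap in $A$* if its $d$ proper ancestors $b$ admit patterns $z_b$ with
$$A_b\subseteq I(z_b),\qquad\sum_b|z_b|\le Kd.$$
A cheap target stays cheap in every smaller subtree containing it.

Note that $1-2c+y\ge(1-2c)(1+y)$ for $y\ge0$, and that $j\mapsto\ln(1+cL2^{-j})$ is convex and decreasing. By Lemma 1(b) and Jensen's inequality, every cheap target satisfies
$$\kappa_\ell\ge\Big(\frac{(1-c)(1-2c)(1+8c)}{L}\Big)^d\ge\Big(\frac{1+4c}{L}\Big)^d=:\kappa_*.\tag{2}$$
Let $R(A)$ count the targets in $A$ that are not cheap, and put $a=L^{-34}\kappa_*$.

**Lemma 2.** *The function $G^*=G+aR$ is monotone and submodular on subtrees.*

*Proof.* The function $R$ is a sum of monotone indicators, one per target, so $G^*$ is monotone.

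Fix addable $u\neq v$. Call a target *critical* if its indicator is one at $A+u+v$ and zero at both $A+u$ and $A+v$. Then $\nabla_{u,v}R(A)$ is at most the number of critical targets. Let $T$ count the critical targets in $A$. The only other candidates are $u$ and $v$.

*Case $T=0$.* We may assume that $u$ is critical. It is cheap in $A+u$ but not in $A+u+v$, so $v$ is a child of a proper ancestor of $u$. By (1) and (2),
$$-\nabla_{u,v}G(A)\ge L^{-32}\kappa_*\ge2a.$$

*Case $T\ge1$.* Each of the $T$ targets is cheap in $A$, $A+u$ and $A+v$, but not in $A+u+v$. So both $u$ and $v$ are children of its proper ancestors. Name them so that the parent $b$ of $v$ is an ancestor of, or equal to, the parent $b'$ of $u$. Then $b$ is their lowest common ancestor, (1) applies, and all $T$ targets lie below $b'$. Cheapness in $A+u$ and Lemma 1(a) give $\kappa_u\ge\kappa_{b'}/(4L)$.

Deleting one of the $T$ targets from $A$ lowers $G$ by at least $\kappa_*$. By submodularity, deleting all of them lowers it by at least $T\kappa_*$. It falls by at most $\kappa_{b'}$, because $x_{b'}\in[0,1]$. Hence $\kappa_{b'}\ge T\kappa_*$, and
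$$-\nabla_{u,v}G(A)\ge L^{-33}T\kappa_*/4\ge a(T+2).$$

In both cases $\nabla_{u,v}G^*(A)\le0$. ∎

### A.4 Proof of Theorem 1

**Dynamics.** Divide $[0,H]$ recursively into $L$ equal blocks. Step $h$ lies in a chain of blocks
$$[0,H]=B_0\supset B_1\supset\dots\supset B_d=[h-1,h].$$
A trajectory is a word $\omega\in[L^2]^{H-1}$, with one symbol at each time $1,\dots,H-1$. Its state at step $h$ records the symbols at the endpoints of $B_1,\dots,B_d$. There are at most $L^{4d}=H^4$ such states.

An action in $[L^2]^d$ supplies the symbols that are newly recorded at the next step, of which there are at most $d$. Each symbol is recorded during a contiguous range of steps. So the trajectories of these deterministic dynamics correspond exactly to the words $\omega$.

**Reward.** Draw a hidden word $y$ uniformly. Put $\chi(t)=\mathbf 1[\omega_t=y_t]$ and $\chi(0)=\chi(H)=1$. If $B_r=[t,t']$ is the $i$-th subblock of $B_{r-1}$, let $e_r=(i,\chi(t),\chi(t'))$.

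The *node* of a state is the word $e_1\cdots e_d$, cut after its first letter that is not an $o_i$, if there is one. The state $s_0$ has no node. Let $A(S)$ be the subtree generated by the nodes of the states in $S$, and define
$$F(S)=G^*(A(S)).$$
We have $A(S\cup S')=A(S)\cup A(S')$ and $A(S\cap S')\subseteq A(S)\cap A(S')$. By Lemma 2, $F$ is monotone submodular.

**Values.** Let $A=A(\tau)$ for a trajectory $\tau$. Every internal node $b\in A$ corresponds to a block with $\chi=1$ at both ends. It has $A_b=I(z_b)$, where $z_b$ lists $\chi$ at the $L+1$ division points of that block. By induction from the leaves, $x_u=1$ for all $u\in A$. Thus $F(\tau)=1+aR(A)$.

For $\omega=y$, all $H$ targets are present. None is cheap, since $|z_b|=L-1>K$. So
$$\mathrm{OPT}=1+L^{-34}(1+4c)^d\le H.$$
As $\ln(1+4c)\ge2c\ge2\delta\ln L$ and $H^\delta\ge L^{35}$, we get $\mathrm{OPT}\ge L^{-34}H^{2\delta}\ge2H^\delta$.

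Now fix $\omega$. If $F(\tau)\ne1$, then for some step $h$, more than $Kd$ of the $d(L-1)$ interior division points of $B_0,\dots,B_{d-1}$ match $y$. For a fixed $h$, the number $X$ of matches satisfies
$$\mathbb E L^X=\big(1+(L-1)/L^2\big)^{d(L-1)}\le e^d\le H.$$
Markov's inequality and a union bound over $h$ give $\Pr[F(\tau)\ne1]\le H^{2-K}=H^{-k-2}$.

**Learners.** Simulate the learner while answering $1$ in every episode, and then sample one trajectory from its output. These at most $H^k+1$ trajectories are independent of $y$. With probability at least $1-2H^{-2}$ they all have true value $1$, and then the real run coincides with the simulation. Hence $\mathbb E J_F(\hat\pi)\le1+2H^{-2}\cdot H\le2$. ∎

### A.5 Proof of Corollary 1

Let $\xi(\theta)=\Pr_\theta[F(\tau)\ne1]$. By Markov's inequality, $\xi(\theta_0)\le H^{-k-1}$ with probability at least $1-1/H$. Within distance $1/\Gamma$ of $\theta_0$, each trajectory's probability grows by a factor of at most $e$. In that ball, $J_F\le1+eH^{-k}\le2$ and
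$$\|\nabla J_F\|=\big\|\mathbb E_\theta[(F(\tau)-1)\nabla_\theta\log{\Pr}_\theta(\tau)]\big\|\le e\Gamma H^{-k}.$$
Projection does not lengthen a step. By induction, the total movement is at most $e/(H\Gamma)<1/\Gamma$, so the iterates stay in the ball. ∎

## B Proof for Marginal Feedback

Replacing $F$ by $\min(F,1)$ changes no observation, so assume $0\le F\le1$ on all sets. Put
$$M=\Big\lceil\frac{4(H+3)}\varepsilon\Big\rceil,\quad\gamma=\frac1{M^2H},\quad\beta=\frac1{4n^6M^4},\quad\Lambda=2\ln(nM)+\log_2M+2.$$
Mutual information, written $\mathrm I$, is measured in nats. Until B.3, the transitions are known.

### B.1 Either learn or exploit

Let $F$ be random with finite support. Run an optimal policy for $F$ once, obtaining states $o_1,\dots,o_H$, and set $\mu_h=\lfloor M F(o_h\mid o_{<h})\rfloor$. The *witness* $Z$ lists the actions, states and numbers $\mu_h$ in time order.

Both $\bar F=\mathbb E F$ and $F_Z=\mathbb E[F\mid Z]$ are monotone submodular. A path $x$ starting at $s_0$ is *surprising for $Z$* if, at some step $h$,
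$$F_Z(x_h\mid x_{<h})>\bar F(x_h\mid x_{<h})+\gamma.$$

**Lemma 3.** *Suppose every policy, run independently of $Z$, produces a trajectory that is surprising for $Z$ with probability at most $\beta$. Then*
$$\mathbb E\,\mathrm{OPT}\le2\Lambda\max_\pi J_{\bar F}(\pi)+(H+3)/M.$$

*Proof.* **Step 1: a coupling that a policy can realize.** Let $E_i$ be the event $\sum_h\mu_h\ge i$, with probability $p_i$. On $E_i$, let $Z_i$ be the shortest prefix of $Z$ whose numbers $\mu_h$ sum to at least $i$. Let $y_i$ be its last state, and let $y_0=s_0$. We use only the *stages* $i=1,\dots,m$ for which $p_i\ge1/M$. Since $\sum_h\mu_h\le M$, we have $m\le M$ and
$$\sum_{i\le m}p_i\ge M\,\mathbb E\,\mathrm{OPT}-H-1.\tag{3}$$

Fix integers $t_i\in\{0,\dots,i\}$, to be chosen below. On $E_i$ we construct a path $X_i$ from $s_0$ to $y_i$, divided into $i$ possibly empty pieces. Write $X[t]$ for the first $t$ pieces of $X$. Start with no pieces, and at stage $i$ do the following.

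1. Form $X_i^-$ by appending to $X_{i-1}$ the witness's path from $y_{i-1}$ to $y_i$.
2. Using fresh randomness, draw $X_i$ from the conditional law of $X_i^-$ given $E_i$, $y_i$ and $X_i^-[t_i]$.

On $E_i$, the paths $X_i$ and $X_i^-$ have the same law. Given $Z_i$, the path $X_i$ is independent of the rest of $Z$. Given $y_i$ and $X_i[t_i]$, it is independent of $Z_i$.

We claim that some policy $\nu$ divides its own trajectory into pieces so that, for each $i\le m$, it completes $i$ pieces with probability $p_i$, and these have the law of $X_i$ given $E_i$.

The policy keeps a private witness prefix $Z'$ ending at its current state. It draws an action from the law of the witness's next action given the prefix $Z'$. It observes the next state and draws the next number $\mu$ from its conditional law. This extends $Z'$ exactly as $Z$ is extended, because the witness's next state, given its prefix and action, has law $P$.

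When $Z'$ reaches stage $i$, the policy closes a piece. It then redraws $Z'$ from the law of $Z_i$ given $(E_i,y_i,X_i^-[t_i])$, evaluated at its own state and first $t_i$ pieces. Redrawing $Z_i$ and redrawing $X_i^-$ produce the same joint law: each makes the two conditionally independent and preserves their conditional marginals. The claim follows by induction.

**Step 2: choosing the cuts.** Group the stages into *epochs* according to $\lfloor\log_2(1/p_i)\rfloor$. There are at most $1+\log_2M$ epochs, and $p_i$ varies by a factor of at most two within each.

Draw independent thresholds $\theta_i\in[0,\ln M]$ with $\Pr[\theta_i\le x]=e^x/M$. All information quantities below are computed with the thresholds held fixed.

At the first stage $i_0$ of an epoch, set $t_{i_0}=0$ and write $C=X_{i_0}$. At a later stage $i$ of that epoch, define
$$I_i(t)=\mathrm I(Z_i;X_i^-[t]\mid C,y_i,E_i),\qquad i_0\le t\le i.$$
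This is nondecreasing in $t$, vanishes at $i_0$, and depends only on $\theta_1,\dots,\theta_{i-1}$. Let $t_i$ be the largest $t$ with $I_i(t)\le\theta_i$. In particular, $X_i[i_0]=C$ throughout the epoch.

Consider the potential $\Phi_i(t)=p_i\,\mathrm I(Z_i;X_i[t]\mid C,E_i)$. Since $y_i$ is a function of $Z_i$, the chain rule gives
$$\Phi_i(t)/p_i=\mathrm I(y_i;X_i^-[t]\mid C,E_i)+I_i(\min(t,t_i)).$$
Before the redraw, the same formula holds with $I_i(t)$ as its last term. For $t<i$, the potential before the redraw is at most $\Phi_{i-1}(t)$. This follows from data processing, since $(\mathbf 1_{E_i},Z_i)$ is generated from $Z_{i-1}$ independently of $X_{i-1}$. Thus
$$\Phi_i(i)\le p_i\ln(nM),\qquad\Phi_i(t)\le\Phi_{i-1}(t)-p_i\,(I_i(t)-\theta_i)_+\quad(i_0\le t<i).\tag{4}$$

Data processing also gives
$$p_i\,\mathrm I(Z_i;C\mid E_i)\le p_{i_0}\mathrm I(Z_{i_0};C\mid E_{i_0})\le p_{i_0}\ln n,$$
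where the last step uses $t_{i_0}=0$. Together with (4), this yields
$$\mathrm I(Z;X_i\mid E_i)\le3\ln n+\ln M.\tag{5}$$

Let $N_t=1+\#\{i>t:t_i<t\}$ count the stages that create or redraw piece $t$. Each later epoch contributes one. Within the epoch of $t$, stage $i$ contributes exactly when $\theta_i<I_i(t)$. For $0\le x\le\ln M$ we have $\mathbb E(x-\theta_i)_+=(e^x-1)/M$. So for every $x\ge0$,
$$\Pr[\theta_i<x]\le\mathbb E(x-\theta_i)_++1/M.$$
By (4), the sum of $(I_i(t)-\theta_i)_+$ over the stages $i>t$ of this epoch is at most $2\ln(nM)$. Therefore
$$\mathbb E[N_t\mid\theta_1,\dots,\theta_t]\le\Lambda.\tag{6}$$

**Step 3: surprises are not too likely.** Fix the thresholds. Suppose first that $Z$ and $X_i$ are drawn independently from their laws given $E_i$. The hypothesis, applied to $\nu$, bounds the probability of a surprise by $q'=\beta/p_i^2\le(2n^3M)^{-2}$.

Let $q$ be the probability of a surprise under their joint law given $E_i$. Data processing for relative entropy and (5) give
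$$q\ln(1/q')\le\mathrm I(Z;X_i\mid E_i)+\ln2\le\ln(2n^3M).$$
Hence $q\le1/2$. Call stage $i$ *kept* if $E_i$ holds and $X_i$ is not surprising for $Z$. It is kept with probability at least $p_i/2$.

**Step 4: accounting.** Let $Y$ be the set of states $y_i$ of kept stages. At most $\mu_h$ stages have $y_i=o_h$, and $F_Z(o_h\mid o_{<h})\ge\mu_h/M$. By submodularity, $MF_Z(Y)$ is at least the number of kept stages. So
$$\mathbb E F_Z(Y)\ge\frac1{2M}\sum_{i\le m}p_i.\tag{7}$$

The set $Y$ lies in the union of the kept paths $X_i$. By submodularity, the $F_Z$-value of this union is at most the sum of $F_Z(x_h\mid x_{<h})$ over the *distinct* prefixes $x_{\le h}$ of those paths. There are at most $MH$ such prefixes, so replacing $F_Z$ by $\bar F$ loses at most $\gamma MH=1/M$. We may then extend the sum to the prefixes of all the paths $X_i$.

Put $w_t(X)=\bar F(X[t])-\bar F(X[t-1])$. The path $X_i$ shares its first $\min(t_i,i-1)$ pieces with $X_{i-1}$. Hence
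$$F_Z(Y)\le\frac1M+\sum_{i\le m}\mathbf 1_{E_i}\sum_{\min(t_i,i-1)<t\le i}w_t(X_i).$$

Let $W_t=\mathbb E[\mathbf 1_{E_t}w_t(X_t)\mid\theta]$, which depends only on $\theta_1,\dots,\theta_t$. Redraws preserve the law of the path and the events $E_i$ decrease, so $\mathbb E[\mathbf 1_{E_i}w_t(X_i)\mid\theta]\le W_t$ for $i\ge t$. By Step 1, $\sum_tW_t\le J_{\bar F}(\nu)$. Now (6) gives
$$\mathbb E F_Z(Y)\le\frac1M+\mathbb E\sum_tN_tW_t\le\frac1M+\Lambda\max_\pi J_{\bar F}(\pi).$$
Combining this with (3) and (7) proves the lemma. ∎

### B.2 A learner for known transitions

Fix a finitely supported prior on $F$. Before each episode, the learner checks the hypothesis of Lemma 3 for its posterior. If it holds, the learner stops and outputs an optimal policy for the posterior mean.

Otherwise it plays a policy that violates the hypothesis. This policy can be taken deterministic, since randomized policies are mixtures of deterministic ones. The learner chooses $h\in[H]$ uniformly and draws a bit whose mean is the observed gain at step $h$. It records only the trajectory, $h$ and this bit.

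For the analysis, draw one witness $Z$, independently of the episodes given $F$. The posterior law of $(F,Z)$ then always has the form required by Lemma 3. Given the past, the new trajectory and $h$ are independent of $(F,Z)$. With probability at least $\beta/H$, conditioning on $Z$ shifts the mean of the bit by more than $\gamma$. By Pinsker's inequality, each episode yields at least $2\gamma^2\beta/H$ information about $Z$.

The entropy of $Z$ is at most $H\ln(n|\mathcal A|(M+1))$. By the chain rule, the expected number of episodes is at most
$$T_0=\frac{H^2\ln(n|\mathcal A|(M+1))}{2\gamma^2\beta}.$$
Stop after $T=\lceil4T_0/\varepsilon\rceil$ episodes in any case. This truncation occurs with probability at most $\varepsilon/4$, so
$$\mathbb E[\mathrm{OPT}-2\Lambda J_F(\hat\pi)]\le\varepsilon/2.\tag{8}$$

There are finitely many deterministic $T$-episode learners that request one such bit per episode and output a deterministic policy. For every finitely supported prior, some mixture of them satisfies (8). By the minimax theorem, a single mixture satisfies (8) for every $F$.

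### B.3 Unknown transitions

Put $\zeta=\varepsilon/(10\Lambda(T+2))$. We first estimate $P$ by the exploration argument of Kearns and Singh (2002).

Choose $m_0=\mathrm{poly}(n,|\mathcal A|,1/\zeta)$ so that, with probability at least $1-\zeta/2$, the first $m_0$ samples of every state–action pair estimate its transition law within $\zeta/(4H)$ in total variation. Call a pair *known* once it has been tried $m_0$ times. Let $\hat P$ be these estimates on known pairs, and arbitrary elsewhere.

While some policy reaches an unknown pair with $\hat P$-probability above $\zeta/2$, play it. By coupling, it does so under $P$ with probability at least $\zeta/4$. Unknown pairs can be tried at most $n|\mathcal A|m_0$ times in total. So, with overall probability at least $1-\zeta$, the estimates are accurate and the loop ends within a fixed polynomial number of episodes, at which we cut it off. The same coupling then shows that every policy's trajectory laws under $P$ and $\hat P$ are within $\zeta$ in total variation.

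Now run the learner of B.2 designed for $\hat P$. Couple its $T$ episodes, and one trajectory of its output, with a run under $\hat P$. Allowing also for failure of the estimate and for the change in the optimum,
$$2\Lambda\,\mathbb E J_F(\hat\pi)\ge\mathrm{OPT}-\varepsilon/2-\zeta-2\Lambda(T+2)\zeta\ge\mathrm{OPT}-\varepsilon.$$
Since $H<n$, we have $\Lambda=O(\log(n/\varepsilon))$. This proves Theorem 2. ∎

## C Proof for Deterministic Dynamics

Delete unreachable states and append a sink $s_{H+1}$ of zero value, counted in $n$. Write $u\preceq w$ if $w$ is reachable from $u$, and let $[u,w]=\{v:u\preceq v\preceq w\}$. In this appendix logarithms are binary. Put
$$b=k+2,\quad\eta=2^{-b-2},\quad D=\lceil\log(8(H+1))\rceil,\quad Q=\big\lceil4\big((4b+10)\log n+D+1\big)\big\rceil.$$

### C.1 The algorithm

Build a random search tree with nodes $(u,w,j,q)$ and root $(s_0,s_{H+1},0,Q)$. For each $r\in\{0,\dots,q\}$, a node draws $b2^r$ independent uniform *pivots of rank $r$* from $[u,w]$. If $j<D$, each pivot $v$ of rank $r$ has a left child $(u,v,j+1,q-r)$ and a right child $(v,w,j+1,q-r)$.

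The number of pivots at depth $j$ is at most
$$(2b)^{j+1}2^Q\binom{Q+j+1}{j+1}\le(4b)^{D+1}4^Q=n^{O(k)}.$$

The procedure Improve takes a node and a complete trajectory $\tau$ through $u$ and $w$. For each pivot $v$, it reroutes $\tau$ between $u$ and $w$ arbitrarily through $v$ and plays the result. If $j<D$, it applies Improve to this trajectory at the left child, and then to the outcome at the right child. It returns the best trajectory found, including $\tau$ itself.

We call Improve at the root on any trajectory. This uses one episode per pivot, plus one for the initial trajectory.

A *selection* at a node is either empty, or consists of one pivot together with a selection at each of that pivot's children. We identify it with its set of states.

**Lemma 4.** *Let Improve return $\tau'$ at a node $(u,w,j,q)$. Let $X$ consist of the states of $\tau$ that are not strictly between $u$ and $w$. Every selection $Y$ at this node satisfies $F(Y\mid X)\le(D+1-j)F(\tau'\mid X)$.*

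*Proof.* The claim is immediate if $Y$ is empty or $j=D$. Otherwise write $Y=\{v\}\cup Y_1\cup Y_2$, and put $G=F(\cdot\mid X+v)$ and $\alpha=D-j$.

After rerouting through $v$, let $B$ be the part strictly between $v$ and $w$. Let $A'$ and $B'$ be the parts produced by the left and right calls. By induction,
$$G(Y_1\mid B)\le\alpha G(A'\mid B)\le\alpha G(A'),\qquad G(Y_2\mid A')\le\alpha G(B'\mid A').$$
The right call does not decrease the value, so
$$G(Y_1\cup Y_2)\le G(A'\cup B)+G(Y_1\mid B)+G(Y_2\mid A')\le(\alpha+1)G(A'\cup B').$$
Adding $F(v\mid X)$ to both sides proves the claim. ∎

### C.2 A good selection exists

Assume $\mathrm{OPT}>0$, and let $o_1,\dots,o_H$ be an optimal trajectory. For $x\in[0,1)$, let $o(x)$ be the state $o_h$ with
$$F(o_{<h})\le x\,\mathrm{OPT}<F(o_{\le h}).$$
Let $o(x)=s_0$ for $x<0$ and $o(x)=s_{H+1}$ for $x\ge1$. By submodularity, every set $Y$ satisfies
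$$F(Y)\ge\mathrm{OPT}\cdot\operatorname{Leb}\{x\in[0,1):o(x)\in Y\}.\tag{9}$$
Define $W(t,\rho)=[o(t-\rho),o(t+\rho)]$ and $\lambda(t,\rho)=\log|W(t,\rho)|$. The function $\lambda$ is nondecreasing in $\rho$ and takes values in $[0,\log n]$.

Draw $\xi$ uniformly from $[-1,2]$. For a string $\sigma\in\{-1,+1\}^j$ with $j\le D$, put $t_\sigma=\xi+\sum_{i\le j}\sigma_i2^{-i}$ and
$$r_\sigma=\begin{cases}\lceil\log n\rceil&j\le b,\\ \lceil\lambda(t_\sigma,2^{1-j})-\lambda(t_\sigma,\eta2^{-j})\rceil&j>b.\end{cases}$$
Call $\sigma$ *clean* if it has no $b+1$ consecutive equal signs.

We build a selection $Y$ from the root, which we label by the empty string. At a node with a clean label $\sigma$ of length $j$, select the first pivot of rank $r_\sigma$ that lies in $W(t_\sigma,\eta2^{-j})$. Label its left and right children by appending $-1$ and $+1$. If the label is not clean or no such pivot exists, select nothing there.

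**Finding a pivot.** Consider a node $(u,w,j,q)$ with a clean label $\sigma$. If $\sigma$ has no plus sign, then $u=s_0$. Otherwise let its last plus sign be at position $i+1$. Then $u$ was selected at depth $i$ from $W(t_\sigma-2^{-j},\eta2^{-i})$. Cleanliness gives $j-i\le b+1$, so $\eta2^{-i}\le2^{-j-1}$ and
$$o(t_\sigma-2^{1-j})\preceq u\preceq o(t_\sigma-\eta2^{-j}).$$

The symmetric statements hold for $w$. Hence $W(t_\sigma,\eta2^{-j})\subseteq[u,w]$. If $j>b$, both signs occur in $\sigma$, and so also $[u,w]\subseteq W(t_\sigma,2^{1-j})$. In all cases a uniform pivot is acceptable with probability at least $2^{-r_\sigma}$. If $r_\sigma\le q$, the search at this node fails with probability at most $e^{-b}\le2^{-b}$.

**The ranks telescope.** Fix a clean $\sigma$ of length $D$. With probability $1/3$ we have $t_\sigma\in[0,1]$. Condition on this event. For each prefix $\sigma'$ of $\sigma$, the point $t_{\sigma'}$ is then uniform on a unit interval inside $[-1,2]$. The expected sum of the ranks $r_{\sigma'}$ over all prefixes is therefore at most
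$$(b+1)\log n+D+1+\int_{-1}^2\sum_{j=0}^D\big[\lambda(t,2^{1-j})-\lambda(t,2^{-b-2-j})\big]\,dt.$$
The integrand telescopes to at most $(b+3)\log n$, so this expression is at most $Q/4$. By Markov's inequality, the ranks fit within the budget $Q$ with probability at least $3/4$.

**Collecting the value.** The function $o$ has at most $H+1$ jumps. Under the same conditioning, it is constant on $[t_\sigma-2^{-D},t_\sigma+2^{-D}]$ with probability at least $1-2(H+1)2^{-D}\ge3/4$. In that case this interval lies in $[0,1)$, and the only acceptable pivot for $\sigma$ is $o(t_\sigma)$.

So, with unconditional probability at least $\frac16(1-2^{-b})^{D+1}$, the whole interval is counted in (9). These intervals have length $2^{1-D}$, and their interiors are disjoint for distinct $\sigma$.

For a uniform string, the indicators $\mathbf 1[\sigma_i\ne\sigma_{i+1}]$ are independent fair bits. Cleanliness is an intersection of at most $D$ increasing events in these bits, each of probability $1-2^{-b}$. Increasing events are positively correlated (Harris's inequality), so at least a fraction $(1-2^{-b})^D$ of the $2^D$ strings are clean. Using $1-x\ge4^{-x}$ on $[0,1/2]$, we obtain
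$$\mathbb E F(Y)\ge\tfrac13(1-2^{-b})^{2D+1}\,\mathrm{OPT}\ge\tfrac13\,2^{-(4D+2)2^{-b}}\,\mathrm{OPT}=\Omega\big(H^{-2^{-k}}\big)\,\mathrm{OPT}.$$
By Lemma 4 at the root, the returned trajectory has value at least $F(Y)/(D+1)$. This proves Theorem 3. ∎
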